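# Multicast Gains in Non-Linearly Separable Distributed Computing via Staggered Windows and Block Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the single-shot distributed computing setting of Khalesi, Tanha, Malak, and Elia. There, $K$ users request polynomials of $L$ basis subfunctions, and each server handles $\Gamma$ subfunctions, a window of $\Lambda\ge2$ consecutive exponents of each, and $\Delta$ users. For $\Delta\le\Lambda^\Gamma$, their closed-form server count is the same as if every server had a single user. We ask how much multicasting can save when windows may overlap and linear coding across the components of the files is allowed.

We design a lossless scheme that superposes $\Lambda$ staggered tilings of the exponents. When $\Delta^\Lambda\mid K$, it serves every demand and saves a factor that tends to $\Delta/\Lambda$ as the degree bound grows. We also prove two converses for full-rank demands. They hold for linear schemes of every block length and support pattern, once $\Gamma$ is large in terms of $K$ and $\Lambda$. In the limit of large degree and then large $\Gamma$, the optimal saving lies between $\Delta/\Lambda$ and $(\Delta+\Lambda-1)/\Lambda$ when $\Delta^\Lambda\mid K$. For all $K$ and $\Delta$, it equals $\min\{\Delta,K^{1/\Lambda}\}$ up to a factor $O(\Lambda)$. In the same limit, component-wise schemes save nothing. The price of the gain is a very large block length.

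## I. Introduction

A server that reaches several users is valuable only if one transmission can help all of them. When the users request unrelated functions, it is not clear that this is possible.

Khalesi, Tanha, Malak, and Elia [1] considered polynomial demands with exponents below $P$. By tiling the demand tensor, they showed that, for $\Delta\mid K$ and $\Lambda\mid P$,

$$
N=\frac K\Delta\binom L\Gamma\min(\Delta,\Lambda^\Gamma)\Big(\frac P\Lambda\Big)^\Gamma \tag{1}
$$

servers suffice. Whenever $\Delta\le\Lambda^\Gamma$, the parameter $\Delta$ cancels from (1). For polynomials with high-order interactions, the ability to multicast is then unused.

We ask whether this cancellation is inherent, and if not, what multicasting is worth. Two features of [1] suggest where to look. First, the files are vectors, but each component is coded separately. Second, overlaps between tiles are treated as redundancy and removed. For large $\Gamma$, we show that changing either feature alone gains nothing, whereas changing both replaces the factor $\min(\Delta,\Lambda^\Gamma)$ by $\Lambda$, given enough users.

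The following example shows the mechanism.

**Example 1.** Let $L=\Gamma=\Lambda=2$, $P=100$, $\Delta=4$, and $K=16$. Label the users by $k=(k_0,k_1)\in[4]^2$. User $k$ requests $\sum_{\mathbf p}c_{k,\mathbf p}W^{\mathbf p}$, where $W^{\mathbf p}=W_1^{p_1}W_2^{p_2}\in\mathbb R^B$.

Tile the exponents by $2\times2$ squares in two ways, the second shifted by $(1,1)$. Each $\mathbf p$ is determined by the two squares $x_0(\mathbf p)$ and $x_1(\mathbf p)$ that contain it. For $B=2^{16}$, we will construct $B\times B$ matrices with

$$
\mathbf A(k_0,x_0)\mathbf A'(k_1,x_1)+\mathbf A'(k_1,x_1)\mathbf A(k_0,x_0)=c_{k,\mathbf p}\mathbf I_B
\quad\text{whenever } x_0\cap x_1=\{\mathbf p\}.
$$

There are two kinds of servers.

- Server $(x_0,k_1)$ sends $\sum_{\mathbf p\in x_0}\mathbf A'(k_1,x_1(\mathbf p))W^{\mathbf p}$ to the four users with second label $k_1$.
- Server $(x_1,k_0)$ sends $\sum_{\mathbf p\in x_1}\mathbf A(k_0,x_0(\mathbf p))W^{\mathbf p}$ to the four users with first label $k_0$.

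User $k$ multiplies signals of the first kind by $\mathbf A(k_0,x_0)$, multiplies those of the second kind by $\mathbf A'(k_1,x_1)$, and adds the results. This recovers its demand.

The scheme uses $4(50^2+51^2)=20{,}404$ servers, against $40{,}000$ in (1). For generic demands, every component-wise linear scheme needs at least $22{,}403$ (cf. Proposition 1).

### A. Related Works

The tiling approach originates in tessellated distributed computing [2], which treats linear demands under a disjoint support assumption. Namboodiri *et al.* [3] removed this assumption. In our notation, they showed that real linear schemes without subpacketization need $KL/(\Delta+\Gamma-1)$ transmissions, and they attained this value under divisibility conditions. The extension to polynomials and exponent windows is due to [1], which gives achievability results and leaves converses open.

Subpacketization is standard in single-receiver linearly separable computation [4], and Xu and Ge [5] formulate it as a block matrix factorization. Vector codes are known to outperform scalar codes in network coding [6]. For a single receiver over finite fields, Sun [7] determines the generic symmetric capacity using asymptotic alignment. These works involve neither exponent windows nor a limit on the number of users per server.

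We borrow the following ideas.

- Backelin, Herzog, and Ulrich [8], [9] showed that every homogeneous polynomial, multiplied by a suitable identity matrix, is a product of matrices of linear forms. The existence part of Lemma 1 follows from this by comparing coefficients. We give a direct proof with an explicit matrix size.
- Exterior algebras have been used to construct storage codes [10].
- Shifted grids are a classical device in approximation algorithms [11].
- Our second converse uses Erdős's theorem on dense hypergraphs [12].

### B. Our Contributions

- **A staggered block scheme:** For $\Delta^\Lambda\mid K$ and every demand, we replace the factor $\min(\Delta,\Lambda^\Gamma)$ in (1) by $\Lambda$, up to boundary effects that vanish as $P\to\infty$ (cf. Theorem 1). With more users, a variant with aligned windows achieves a factor $O(\Gamma\log\Lambda)$ (cf. Theorem 2).

- **A converse in terms of $\Delta$:** For full-rank demands and $\Gamma$ large in terms of $K$, no linear scheme saves asymptotically more than a factor $(\Delta+\Lambda-1)/\Lambda$ (cf. Theorem 3). In this regime the factor $\Lambda$ is therefore optimal, including its constant, as $\Delta/\Lambda\to\infty$.

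- **A converse in terms of $K$:** For full-rank demands and $\Gamma$ large in terms of $K$ and $\Lambda$, no linear scheme saves asymptotically more than $\lceil K^{1/\Lambda}\rceil$, even if every server reaches all users (cf. Theorem 4). Thus the exponent $\Lambda$ in the requirement of $\Delta^\Lambda$ users is also optimal in this regime.

- **Necessity of both ingredients:** For large $\Gamma$ and $P$, the worst-case gain disappears if the coding is component-wise, or if the windows are aligned to one grid (cf. Corollary 1).

**Notations.** We write $[n]=\{1,\dots,n\}$ and $[[a:b]]=\{a,\dots,b\}$. The $B\times B$ identity matrix is $\mathbf I_B$, the Kronecker product is $\otimes$, and $\mathbf e_i$ is the $i$-th unit vector. For a tuple $u$, the tuple $u_{-j}$ omits the entry $u_j$.

## II. System Model

We use the homogeneous single-shot model of [1], with $\Gamma\le L$, $\Delta\le K$, and $2\le\Lambda<P$. The one change is that the coding coefficients are matrices. The output files are $W_1,\dots,W_L\in\mathbb R^B$, and $B$ is the *block length*. Longer files are processed block by block.

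*a) Demand Phase:* Let $\mathcal U$ be the set of exponent vectors $\mathbf p\in[[0:P-1]]^L$ with at most $\Gamma$ non-zero entries. User $k$ requests

$$
F_k=\sum_{\mathbf p\in\mathcal U}c_{k,\mathbf p}W^{\mathbf p},\qquad W^{\mathbf p}\triangleq\prod_{\ell\in[L]}W_\ell^{p_\ell},
$$

where $c_{k,\mathbf p}\in\mathbb R$ and products are component-wise.

*b) Non-Linear Computing Phase:* Server $n$ is assigned a set of $\Gamma$ subfunctions and a *window* $\mathcal P_n=\prod_{\ell}I_{n,\ell}\subseteq\mathcal U$. Here $I_{n,\ell}$ consists of at most $\Lambda$ consecutive integers if $\ell$ is assigned to the server, and $I_{n,\ell}=\{0\}$ otherwise. The server computes $W^{\mathbf p}$ for $\mathbf p\in\mathcal P_n$.

The multiplication cost of [1] measures the width of the exponent range, so we leave the position of a window free. The tiles constructed in [1] lie on one grid. We call a window *aligned* if $\lfloor\mathbf p/\Lambda\rfloor$, taken entry-wise, is constant on it.

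*c) Communication Phase:* Server $n$ sends one signal of the size of one file,

$$
z_n=\sum_{\mathbf p\in\mathcal P_n}\mathbf E_{n,\mathbf p}W^{\mathbf p}\in\mathbb R^B,
$$

to a set $\mathcal T_n$ of at most $\Delta$ users. User $k$ outputs $F_k'=\sum_n\mathbf D_{k,n}z_n$. All coefficients are real $B\times B$ matrices, with $\mathbf E_{n,\mathbf p}=\mathbf 0$ for $\mathbf p\notin\mathcal P_n$ and $\mathbf D_{k,n}=\mathbf 0$ for $k\notin\mathcal T_n$. The whole design may depend on the demand.

The scheme is *lossless* if $F_k'=F_k$ for all $k$ and all values of the files. The component-wise schemes of [1] are the case $B=1$.

Let $N^*$ be the least $N$ such that every demand has a lossless scheme with $N$ servers and some block length. The optimal system rate is $K/N^*$. We define the *multicast gain* $G^*$ by

$$
G^*\triangleq\frac{K\,\nu(P)}{N^*},\qquad \nu(x)\triangleq\binom L\Gamma\Big(\frac x\Lambda\Big)^\Gamma .
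$$

For $\Delta\le\Lambda^\Gamma$, the count (1) equals $K\nu(P)$ and so corresponds to gain $1$.

## III. Problem Formulation in Block Form

A scheme is lossless if

$$
\sum_{n\in[N]}\mathbf D_{k,n}\mathbf E_{n,\mathbf p}=c_{k,\mathbf p}\mathbf I_B\qquad\text{for all }k\in[K],\ \mathbf p\in\mathcal U. \tag{2}
$$

Conversely, losslessness implies (2) for every $\mathbf p\ne\mathbf 0$. Indeed, the components of the non-constant $W^{\mathbf p}$ are distinct monomials in the entries of the files.

Let $\mathbf F=(c_{k,\mathbf p})$ be the mode-1 unfolding of the demand tensor. Then (2) asks for a block-sparse factorization of $\mathbf F\otimes\mathbf I_B$.

**Definition 1.** A demand is *full-rank* if every square submatrix of $\mathbf F$ is non-singular. It is *generic* if the $c_{k,\mathbf p}$ are algebraically independent over $\mathbb Q$.

Almost every demand is generic, and generic demands are full-rank.

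For a full-rank demand, every lossless scheme satisfies the cut-set bound

$$
\big|\{n:\ \mathcal T_n\cap\mathcal K\ne\emptyset,\ \mathcal P_n\cap\mathcal S\ne\emptyset\}\big|\ \ge\ \min(|\mathcal K|,|\mathcal S|) \tag{3}
$$

for all $\mathcal K\subseteq[K]$ and $\mathcal S\subseteq\mathcal U\setminus\{\mathbf 0\}$. To see this, note that $\mathbf F(\mathcal K,\mathcal S)\otimes\mathbf I_B$ has rank $B\min(|\mathcal K|,|\mathcal S|)$. By (2), it is a sum of one matrix of rank at most $B$ for each server counted in (3).

## IV. Main Results

Section IV-A presents the schemes, and Section IV-B presents the converses. Section IV-C combines them to bound the optimal gain.

### A. Achievable System Rate

**Theorem 1** (Staggered windows). *For every $d\in[\Delta]$ and every demand, there is a lossless scheme with block length $B=2^{(\Lambda-1)d2^\Gamma}$ and*

$$
N\le\Big\lceil\frac K{d^\Lambda}\Big\rceil d^{\Lambda-1}\binom L\Gamma\sum_{j=0}^{\Lambda-1}\Big\lceil\frac{P+j}\Lambda\Big\rceil^\Gamma . \tag{4}
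$$

*In particular, if $\Delta^\Lambda\mid K$, then $N^*\le\frac K\Delta\,\Lambda\,\nu(P+2\Lambda)$.*

*Proof.* Part I establishes a matrix identity and converts it into a scheme for any suitable family of tilings. Part II constructs the tilings.

**Part I (A Matrix Identity and the Induced Scheme).**

**Lemma 1.** *Let $r\ge2$, let $\mathcal A_0,\dots,\mathcal A_{r-1}$ be finite sets, and let $\Phi:\mathcal A_0\times\dots\times\mathcal A_{r-1}\to\mathbb R$. For $B=2^{|\mathcal A_1|+\dots+|\mathcal A_{r-1}|}$, there are $B\times B$ matrices $\mathbf D_j(u_j)$ and $\mathbf E_j(u_{-j})$, depending only on the indicated entries of $u$, such that*

$$
\sum_{j=0}^{r-1}\mathbf D_j(u_j)\,\mathbf E_j(u_{-j})=\Phi(u)\,\mathbf I_B\qquad\text{for all }u. \tag{5}
$$

*Proof of Lemma 1.* Treat the sets $\mathcal A_j$ as disjoint. Identify $\mathbb R^B$ with the exterior algebra on generators $\xi_v$, $v\in\mathcal A_1\cup\dots\cup\mathcal A_{r-1}$, and let $\iota_v$ denote contraction (cf. the Appendix). For $j\in[[0:r-1]]$, put

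$$
\omega_j\triangleq\sum_{v_{j+1}\in\mathcal A_{j+1},\,\dots,\,v_{r-1}\in\mathcal A_{r-1}}\Phi(u_0,\dots,u_j,v_{j+1},\dots,v_{r-1})\ \xi_{v_{j+1}}\wedge\dots\wedge\xi_{v_{r-1}} .
$$

Let $\mathbf M_j$ be left multiplication by $\omega_j$. It depends only on $u_0,\dots,u_j$, and $\mathbf M_{r-1}=\Phi(u)\mathbf I_B$.

Let $j\ge1$. In each term of $\omega_{j-1}$, only the first factor comes from $\mathcal A_j$, so $\iota_{u_j}\omega_{j-1}=\omega_j$. Since $\omega_{j-1}$ has degree $r-j$, the Leibniz rule (9) gives

$$
\mathbf M_j-\mathbf M_{j-1}\mathbf J_j=\iota_{u_j}\mathbf M_{j-1},\qquad \mathbf J_j\triangleq(-1)^{r-j+1}\iota_{u_j}.
$$

Multiply on the right by $\mathbf J_{j+1}\cdots\mathbf J_{r-1}$ and sum over $j\in[r-1]$. The left side telescopes, which yields

$$
\Phi(u)\mathbf I_B=\mathbf M_0\,\mathbf J_1\cdots\mathbf J_{r-1}+\sum_{j=1}^{r-1}\iota_{u_j}\,\mathbf M_{j-1}\mathbf J_{j+1}\cdots\mathbf J_{r-1}.
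$$

Take $\mathbf D_0=\mathbf M_0$ and $\mathbf E_0=\mathbf J_1\cdots\mathbf J_{r-1}$. For $j\ge1$, take $\mathbf D_j=\iota_{u_j}$ and $\mathbf E_j=\mathbf M_{j-1}\mathbf J_{j+1}\cdots\mathbf J_{r-1}$. Each $\mathbf D_j$ depends only on $u_j$, and each $\mathbf E_j$ does not depend on $u_j$. ∎

Because $\mathbf E_j$ ignores $u_j$, users who differ only in their $j$-th label can share a signal. The next definition describes when this can be used.

**Definition 2.** An *$(r,m)$-separating family* on $\mathcal V\subseteq\mathcal U$ consists of maps $\tau_j:\mathcal V\to\mathcal X_j$ into finite sets, for $j\in[[0:r-1]]$, and maps $\chi_j:\mathcal X_j\to[m]$, for $j\in[r-1]$, such that:

1. every *tile* $\tau_j^{-1}(x)$ is contained in a window;
2. the tuple $\big(\tau_0(\mathbf p),\chi_1(\tau_1(\mathbf p)),\dots,\chi_{r-1}(\tau_{r-1}(\mathbf p))\big)$ determines $\mathbf p$.

**Lemma 2.** *Given such a family and $d\le\Delta$, any $d^r$ demands supported on $\mathcal V$ can be served losslessly by $d^{r-1}\sum_j|\mathcal X_j|$ servers, with $B=2^{(r-1)dm}$.*

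*Proof of Lemma 2.* Label the users by $k=(k_0,\dots,k_{r-1})\in[d]^r$, and let $\chi_0$ be the identity on $\mathcal X_0$. Set $\mathcal A_0=[d]\times\mathcal X_0$ and $\mathcal A_j=[d]\times[m]$ for $j\ge1$. Define

$$
u_j(k,\mathbf p)\triangleq\big(k_j,\chi_j(\tau_j(\mathbf p))\big)\in\mathcal A_j .
$$

The map $(k,\mathbf p)\mapsto u(k,\mathbf p)$ is injective. We may therefore set $\Phi(u(k,\mathbf p))=c_{k,\mathbf p}$, extend $\Phi$ by zero, and apply Lemma 1.

Use one server for each triple $(j,x,\kappa)$ with $x\in\mathcal X_j$ and $\kappa\in[d]^{r-1}$. It is connected to the $d$ users with $k_{-j}=\kappa$, and it sends

$$
z_{j,x,\kappa}=\sum_{\mathbf p\in\tau_j^{-1}(x)}\mathbf E_j\big(u_{-j}(k,\mathbf p)\big)W^{\mathbf p}.
$$

This signal is well defined because $u_{-j}(k,\mathbf p)$ depends on $k$ only through $k_{-j}$. It uses only monomials from one window.

Each $\mathbf p$ lies in exactly one tile for each $j$. By (5), user $k$ therefore obtains

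$$
\sum_j\sum_{x\in\mathcal X_j}\mathbf D_j\big(k_j,\chi_j(x)\big)z_{j,x,k_{-j}}
=\sum_{\mathbf p\in\mathcal V}\sum_j\mathbf D_j\big(u_j(k,\mathbf p)\big)\mathbf E_j\big(u_{-j}(k,\mathbf p)\big)W^{\mathbf p}
=F_k .\qquad∎
$$

**Part II (Construction of the Tilings).**

*Step 1: Splitting the demand.* Assign each $\mathbf p\in\mathcal U$ to one $\Gamma$-subset $\mathcal Q\subseteq[L]$ containing its support. Each $F_k$ becomes a sum of $\binom L\Gamma$ polynomials, one supported on each set $\mathcal V=[[0:P-1]]^{\mathcal Q}$. Split the users into $\lceil K/d^\Lambda\rceil$ groups of size $d^\Lambda$, padding with users of zero demand. We treat each pair of a group and a set $\mathcal Q$ separately.

*Step 2: Staggering the tiles.* For $j\in[[0:\Lambda-1]]$, define

$$
\tau_j(\mathbf p)\triangleq\Big(\Big\lfloor\frac{p_\ell+j}\Lambda\Big\rfloor\Big)_{\ell\in\mathcal Q}.
$$

The tiles of $\tau_j$ are windows, and there are $\lceil(P+j)/\Lambda\rceil^\Gamma$ of them. For $j\ge1$, let $\chi_j$ reduce every entry modulo $2$, so that $m=2^\Gamma$.

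*Step 3: Verifying separation.* Every entry of $\tau_j(\mathbf p)-\tau_0(\mathbf p)$ is $0$ or $1$. Hence $\tau_0(\mathbf p)$ and $\chi_j(\tau_j(\mathbf p))$ determine $\tau_j(\mathbf p)$.

Write $p_\ell=a\Lambda+b$ with $0\le b<\Lambda$. Exactly $b$ of the numbers $\lfloor(p_\ell+j)/\Lambda\rfloor$ equal $a+1$, and the others equal $a$. Thus $\sum_j\tau_j(\mathbf p)=\mathbf p$, which is Hermite's identity. The family is therefore $(\Lambda,2^\Gamma)$-separating.

*Step 4: Counting the servers.* Applying Lemma 2 to every group and every $\mathcal Q$ gives (4). The last claim follows by taking $d=\Delta$ and using $\lceil(P+j)/\Lambda\rceil\le(P+2\Lambda)/\Lambda$. ∎

**Remark 1.** The task assignment and the topology do not depend on the demand. Every entry of every coding matrix is $0$, $\pm1$, or $\pm c_{k,\mathbf p}$ for some $k$ and $\mathbf p$. No division is used, so the scheme works over any field.

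When $\Lambda$ is large compared with $\Gamma$, a different separating family does better.

**Theorem 2** (Aligned windows). *Let $r\ge2$ and $m$ be positive integers with $m^r\ge\Lambda^\Gamma$. Suppose that $\Delta^r\mid K$ and $\Lambda\mid P$. Every demand has a lossless scheme with aligned windows, block length $B=2^{(r-1)\Delta m}$, and*

$$
N\le\frac K\Delta\,rm\,\nu(P).
$$

*For $\Lambda^\Gamma>2$, the choice $m=2$ allows $rm=2\lceil\Gamma\log_2\Lambda\rceil$.*

*Proof.* Split the demand as in Step 1, now with groups of $\Delta^r$ users. Fix an injection $(\sigma_0,\dots,\sigma_{r-1}):[[0:\Lambda-1]]^{\mathcal Q}\to[m]^r$, and set

$$
\tau_j(\mathbf p)=\big(\lfloor\mathbf p/\Lambda\rfloor,\ \sigma_j(\mathbf p\bmod\Lambda)\big).
$$

For $j\ge1$, let $\chi_j$ select the second component. This family is $(r,m)$-separating, its tiles lie in aligned windows, and $|\mathcal X_j|=m(P/\Lambda)^\Gamma$. Lemma 2 with $d=\Delta$ gives the result. ∎

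### B. Converse Bounds

Theorem 1 has two conspicuous features: it loses a factor $\Lambda$, and it needs $\Delta^\Lambda$ users. We now show that, for large $\Gamma$, the shape of the windows forces both. The two proofs share the following setup.

Fix a lossless scheme and a $\Gamma$-subset $\mathcal Q$, which we identify with $[\Gamma]$. Consider the exponent vectors with support exactly $\mathcal Q$. Reducing their entries modulo $P-1$ identifies them with the torus $\mathbb T=\mathbb Z_{P-1}^\Gamma$. Let $\mathcal N_{\mathcal Q}$ be the set of servers whose windows meet $\mathbb T$. These sets are disjoint for different $\mathcal Q$, since a server has only $\Gamma$ subfunctions.

For each $n\in\mathcal N_{\mathcal Q}$, choose a *cube*

$$
\mathcal C_n=\mathbf a_n+[[0:\Lambda-1]]^\Gamma\subseteq\mathbb T
$$

containing $\mathcal P_n\cap\mathbb T$. It has $\Lambda^\Gamma$ points because $P-1\ge\Lambda$. For $\mathcal S\subseteq\mathbb T$, the bound (3) remains true with cubes in place of windows.

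For $\mathbf q\in\mathcal C_n$, the *offset* $o_n(\mathbf q,i)\in[[0:\Lambda-1]]$ is the $i$-th entry of $\mathbf q-\mathbf a_n$. If it is positive, then $\mathbf q-\mathbf e_i\in\mathcal C_n$. If it is below $\Lambda-1$, then $\mathbf q+\mathbf e_i\in\mathcal C_n$. These moves change the $i$-th offset by $-1$ and $+1$, respectively, and leave the other offsets unchanged.

Let $\mathcal N(\mathbf q)=\{n\in\mathcal N_{\mathcal Q}:\mathbf q\in\mathcal C_n\}$ and $h(\mathbf q)=|\mathcal N(\mathbf q)|$. The mean of $h$ over $\mathbb T$ is $\bar h=|\mathcal N_{\mathcal Q}|\,\Lambda^\Gamma/(P-1)^\Gamma$. Consequently,

$$
\bar h\ge h_0\text{ for every }\mathcal Q\quad\Longrightarrow\quad N\ge h_0\,\nu(P-1). \tag{6}
$$

In both proofs the target $h_0$ is at most $K$, so we may assume $\bar h\le K$. For uniform $\mathbf q$, Markov's inequality then gives

$$
\Pr[h(\mathbf q)>H]\le K/H\qquad\text{for all }H>0. \tag{7}
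$$

**Theorem 3** (Converse in terms of $\Delta$). *Let $0<\epsilon<1$ and $\Gamma\ge K(11/\epsilon)^{K+1}$. Every lossless scheme for a full-rank demand, of any block length, satisfies*

$$
N\ge(1-\epsilon)\,\frac{K\Lambda}{\Delta+\Lambda-1}\,\nu(P-1).
$$

*Proof.* When an exponent increases by one, on average only a fraction $1/\Lambda$ of the cubes are newly entered. We show that these few servers must reach most of the users.

*Step 1: Defining exceptional pairs.* For $(\mathbf q,i)\in\mathbb T\times[\Gamma]$, let

$$
X(\mathbf q,i)=\{n\in\mathcal N(\mathbf q):o_n(\mathbf q,i)=0\},\qquad Y(\mathbf q,i)=\mathcal N(\mathbf q)\setminus X(\mathbf q,i).
$$

Let $\mathcal K(\mathbf q,i)$ be the set of users connected to no server in $X(\mathbf q,i)$. Call the pair *exceptional* if $|\mathcal K(\mathbf q,i)|>|Y(\mathbf q,i)|$. Every other pair satisfies

$$
K\le\Delta\,|X(\mathbf q,i)|+|Y(\mathbf q,i)|. \tag{8}
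$$

*Step 2: Counting exceptional pairs.* Fix $\mathbf p\in\mathbb T$ and sets $\mathcal K,Y$ with $|\mathcal K|>|Y|$. Suppose that $K$ directions $i$ satisfy $\mathcal K(\mathbf p+\mathbf e_i,i)=\mathcal K$ and $Y(\mathbf p+\mathbf e_i,i)=Y$. The corresponding points $\mathbf p+\mathbf e_i$ form a set $\mathcal S$ of size $K$. Any server that reaches $\mathcal K$ and whose cube meets $\mathcal S$ belongs to $Y$. Then (3) gives $|Y|\ge|\mathcal K|$, a contradiction. Hence there are fewer than $K$ such directions.

If $(\mathbf p+\mathbf e_i,i)$ is exceptional, then $Y(\mathbf p+\mathbf e_i,i)$ is a subset of $\mathcal N(\mathbf p)$ with fewer than $K$ elements. Suppose that $h(\mathbf p)\le H\triangleq\lfloor2K/\epsilon\rfloor$. The number of possible pairs $(\mathcal K,Y)$ is then at most

$$
2^K\sum_{t\le K}\binom Ht\le2^K(eH/K)^K\le(11/\epsilon)^K .
$$

The map $(\mathbf p,i)\mapsto(\mathbf p+\mathbf e_i,i)$ is a bijection. By (7), the fraction of exceptional pairs is therefore at most

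$$
\frac\epsilon2+\frac{K(11/\epsilon)^K}\Gamma\le\epsilon .
$$

*Step 3: Averaging.* In each cube and each direction, exactly a fraction $1/\Lambda$ of the points have offset zero. The means of $|X|$ and $|Y|$ are thus $\bar h/\Lambda$ and $\bar h(\Lambda-1)/\Lambda$. Averaging (8) gives $(1-\epsilon)K\le\bar h(\Delta+\Lambda-1)/\Lambda$, and (6) completes the proof. ∎

**Remark 2.** Some lower bound on $\Gamma$ is necessary in Theorem 3. For fixed $\Gamma$, large $\Lambda$, $\Delta\ge\Lambda$, and enough users, Theorem 2 gives a gain of order $\Delta/\log\Lambda$.

The next bound holds even when $\Delta=K$.

**Theorem 4** (Converse in terms of $K$). *For all $K$, $\Lambda$, and $0<\epsilon<1$, there is a $\Gamma_0=\Gamma_0(K,\Lambda,\epsilon)$ with the following property. If $\Gamma\ge\Gamma_0$, then every lossless scheme for a full-rank demand, of any block length and for any $\Delta$, satisfies*

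$$
N\ge(1-\epsilon)\,\frac K{\lceil K^{1/\Lambda}\rceil}\,\nu(P-1).
$$

*Proof.* Part I shows that an arbitrary arrangement of cubes with $\bar h\le K$ contains many staggered directions, like those in Theorem 1. Part II uses them to find $K$ monomials that meet few cubes. Thresholds on $\Gamma$ below never depend on $P$, $L$, or the scheme.

**Part I (Chains of Directions).**

**Definition 3.** Direction $i'$ *follows* direction $i$ at $\mathbf q$ if

$$
o_n(\mathbf q,i')=o_n(\mathbf q,i)+1\quad\text{for every }n\in\mathcal N(\mathbf q)\text{ with }o_n(\mathbf q,i)\le\Lambda-2 .
$$

A *$t$-step chain* at $\mathbf q$ is a sequence $(i_0,\dots,i_t)$ in which each direction follows the previous one.

In a $(\Lambda-1)$-step chain, $o_n(\mathbf q,i_j)=0$ implies $o_n(\mathbf q,i_{j'})=j'-j$ for all $j'>j$. Hence *each cube containing $\mathbf q$ has offset zero at no more than one position of the chain*.

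**Lemma 3.** *For $t\ge1$ and $0<\alpha<1$, there is a $\beta_t(\alpha)>0$, depending only on $t,\alpha,K,\Lambda$, such that the following holds when $\Gamma$ is large in terms of these parameters. For all but a fraction $\alpha$ of the pairs $(\mathbf q,i)$, at least $\beta_t(\alpha)\Gamma^t$ of the $t$-step chains at $\mathbf q$ start with $i$.*

*Proof of Lemma 3.* Call two directions *twins* at $\mathbf x$ if every cube containing $\mathbf x$ has the same offset in both. This is an equivalence relation with at most $\Lambda^{h(\mathbf x)}$ classes.

If $i'\ne i$ is a twin of $i$ at $\mathbf q+\mathbf e_i$, then $i'$ follows $i$ at $\mathbf q$. Indeed, if $n\in\mathcal N(\mathbf q)$ and $o_n(\mathbf q,i)\le\Lambda-2$, then $n\in\mathcal N(\mathbf q+\mathbf e_i)$ and

$$
o_n(\mathbf q,i')=o_n(\mathbf q+\mathbf e_i,i')=o_n(\mathbf q+\mathbf e_i,i)=o_n(\mathbf q,i)+1 .
$$

For $t=1$, put $H=2K/\alpha$ and $\beta=\beta_1(\alpha)=\alpha\Lambda^{-H}/4$. By (7), at most a fraction $\alpha/2$ of the points have $h>H$. At any other point, at most $2\beta\Gamma\Lambda^H=\alpha\Gamma/2$ directions lie in twin classes of size below $2\beta\Gamma$.

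The map $(\mathbf q,i)\mapsto(\mathbf q+\mathbf e_i,i)$ is a bijection. So, outside a fraction $\alpha$ of the pairs, $i$ has at least $2\beta\Gamma-1$ followers at $\mathbf q$. This is at least $\beta\Gamma$ once $\Gamma\ge1/\beta$.

For the step from $t$ to $t+1$, put $\beta'=\beta_1(\alpha/2)$ and $\beta''=\beta_t(\alpha\beta'/4)$. Call a direction *poor* at $\mathbf q$ if it starts fewer than $\beta''\Gamma^t$ chains of $t$ steps. By the induction hypothesis and Markov's inequality, at most a fraction $\alpha/2$ of the points have more than $\beta'\Gamma/2$ poor directions.

Thus, outside a fraction $\alpha$ of the pairs $(\mathbf q,i)$, direction $i$ has at least $\beta'\Gamma/2$ followers that are not poor. We may take $\beta_{t+1}(\alpha)=\beta'\beta''/2$. ∎

**Part II (Construction of a Small Cut).**

We use the following form of Erdős's theorem [12].

> For all integers $r\ge2$, $s\ge1$, and every $\theta>0$, if $\Gamma$ is sufficiently large, then every subset of $[\Gamma]^r$ of size at least $\theta\Gamma^r$ contains a Cartesian product of $r$ sets of size $s$.

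Let $s=\lceil K^{1/\Lambda}\rceil$, and call $\mathbf q$ *light* if $h(\mathbf q)<K/s$. Suppose, for a contradiction, that at least a fraction $\epsilon$ of the points are light.

*Step 1: Selecting chains.* Choose $(\mathbf q,i_0,\dots,i_{\Lambda-1})$ uniformly from $\mathbb T\times[\Gamma]^\Lambda$. By Lemma 3, with probability at least $\delta\triangleq\frac\epsilon2\beta_{\Lambda-1}(\epsilon/2)$, the point $\mathbf q$ is light and the directions form a chain at $\mathbf q$.

Put $\mathbf p=\mathbf q-\sum_j\mathbf e_{i_j}$. The tuple $(\mathbf p,i_0,\dots,i_{\Lambda-1})$ is again uniform, and so is each point $\mathbf p+\mathbf e_{i_j}$. Let $H=\lceil4\Lambda K/\delta\rceil$. By (7), the probability that $h(\mathbf p+\mathbf e_{i_j})>H$ for some $j$ is at most $\delta/4$. The probability that two directions coincide is at most $\Lambda^2/\Gamma$, which is at most $\delta/4$ for large $\Gamma$.

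Hence at least a fraction $\delta/2$ of the tuples are *good*, meaning that:

- $\mathbf q$ is light;
- the directions are distinct and form a chain at $\mathbf q$;
- $h(\mathbf p+\mathbf e_{i_j})\le H$ for every $j$.

*Step 2: Coloring the good tuples.* For $j\ge1$, let $\mathcal N_j$ consist of the $n\in\mathcal N(\mathbf q)$ with $o_n(\mathbf q,i_j)=0$. Let $\mathcal N_0$ consist of the remaining elements of $\mathcal N(\mathbf q)$. By the observation after Definition 3, these sets partition $\mathcal N(\mathbf q)$.

A cube in $\mathcal N_j$ has positive offset in every direction $i_{j'}$ with $j'\ne j$. It therefore contains $\mathbf q-\sum_{j'\ne j}\mathbf e_{i_{j'}}=\mathbf p+\mathbf e_{i_j}$. Thus $\mathcal N_j\subseteq\mathcal N(\mathbf p+\mathbf e_{i_j})$.

List $\mathcal N(\mathbf p+\mathbf e_{i_j})$ in increasing order, and let $Z_j\subseteq[H]$ be the set of positions occupied by $\mathcal N_j$. The *color* of the tuple is $(Z_0,\dots,Z_{\Lambda-1})$. There are at most $2^{\Lambda H}$ colors, and every color that occurs satisfies

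$$
\sum_j|Z_j|=h(\mathbf q)<K/s .
$$

*Step 3: Extracting a product set.* By averaging, there are a point $\mathbf p$ and a color for which at least $\delta2^{-\Lambda H-1}\Gamma^\Lambda$ direction tuples are good and have that color. This density depends only on $K,\Lambda,\epsilon$.

For large $\Gamma$, Erdős's theorem gives a product $I_0\times\dots\times I_{\Lambda-1}$ of such tuples with $|I_j|=s$. The sets $I_j$ are disjoint, because good tuples have distinct entries. Therefore

$$
\mathcal S=\Big\{\mathbf p+\sum_j\mathbf e_{i_j}\ :\ i_j\in I_j\text{ for all }j\Big\}
$$

has $s^\Lambda\ge K$ points.

*Step 4: Applying the cut-set bound.* A cube meeting $\mathcal S$ occupies a position from $Z_j$ in the list $\mathcal N(\mathbf p+\mathbf e_i)$, for some $j$ and some $i\in I_j$. So at most $s\sum_j|Z_j|<K$ cubes meet $\mathcal S$. This contradicts (3) with $\mathcal K=[K]$.

It follows that less than a fraction $\epsilon$ of the points are light. Hence $\bar h\ge(1-\epsilon)K/s$, and (6) completes the proof. ∎

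Our last converse shows that long blocks are needed. For $B=1$, it is the dimension count of [3] applied to monomials.

**Proposition 1.** *Every lossless scheme of block length $B$ for a generic demand satisfies*

$$
N\ge\frac{K\binom L\Gamma(P-1)^\Gamma}{\Lambda^\Gamma+B^2(\Delta-1)} .
$$

*Proof.* Stack the matrices $\mathbf D_{k,n}$, $k\in[K]$, into a $KB\times B$ matrix $\mathbf D_n$. It is supported on $\Delta B$ rows. Its column space lies in a $B$-dimensional space supported on those rows, and this space has a basis matrix containing $\mathbf I_B$ as a submatrix. Replace $\mathbf D_n$ by this basis matrix, absorbing the resulting right factor into the $\mathbf E_{n,\mathbf p}$. The entries of all the $\mathbf D_n$ now generate a field $\mathbb F$ of transcendence degree at most $NB^2(\Delta-1)$ over $\mathbb Q$.

Let $\mathbf p$ have $\Gamma$ non-zero entries, and suppose it lies in $h_{\mathbf p}$ windows. Let $\Sigma_{\mathbf p}$ be the sum of the column spaces of the corresponding $\mathbf D_n$, and put

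$$
V_{\mathbf p}=\{\mathbf f\in\mathbb R^K:\ \mathbf f\otimes\mathbb R^B\subseteq\Sigma_{\mathbf p}\}.
$$

Since $\dim\Sigma_{\mathbf p}\le Bh_{\mathbf p}$, we have $\dim V_{\mathbf p}\le h_{\mathbf p}$. The space $V_{\mathbf p}$ is defined by linear equations over $\mathbb F$, and by (2) it contains the column $(c_{k,\mathbf p})_k$. Adjoining this column thus raises the transcendence degree by at most $h_{\mathbf p}$.

Summing over all such $\mathbf p$ and using $\sum_{\mathbf p}h_{\mathbf p}\le N\Lambda^\Gamma$ gives

$$
K\binom L\Gamma(P-1)^\Gamma\le NB^2(\Delta-1)+N\Lambda^\Gamma .\qquad∎
$$

**Remark 3.** All three converses use only monomials with $\Gamma$ positive exponents. They remain valid if the exponent $0$ is added to every interval free of charge, as in the tile closures of [1]. In particular, Proposition 1 also applies to the refined scheme of [1, Theorem 2].

### C. The Optimal Multicast Gain

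**Corollary 1.** *Fix $K$, $\Delta$, $\Lambda$, and $0<\epsilon<1$, and let $\mu=\min\{\Delta,K^{1/\Lambda}\}$. Let $\Gamma$ be sufficiently large in terms of $(K,\Lambda,\epsilon)$, let $P$ be sufficiently large in terms of $(\Gamma,\Lambda,\epsilon)$, and let $L\ge\Gamma$.*

*(a) If $\Delta^\Lambda\mid K$, then*

$$
(1-\epsilon)\frac\Delta\Lambda\le G^*\le(1+\epsilon)\frac{\Delta+\Lambda-1}\Lambda .
$$

*(b) Without any divisibility condition,*

$$
(1-\epsilon)\frac\mu{4\Lambda}\le G^*\le(1+\epsilon)\lceil\mu\rceil .
$$

*(c) If only schemes with $B=1$ are allowed, or only schemes with aligned windows, then the optimal gain is at most $1+\epsilon$.*

*Proof.* For fixed $\Gamma$ and $\Lambda$, the ratio $\nu(P+2\Lambda)/\nu(P-2\Lambda)$ tends to $1$ as $P\to\infty$, uniformly in $L$. Part (a) then follows from Theorems 1 and 3, the latter applied with a smaller $\epsilon$.

The upper bound in (b) follows from Theorems 3 and 4, since $(\Delta+\Lambda-1)/\Lambda\le\Delta$. For the lower bound, take $d=\lfloor\mu\rfloor\ge\mu/2$ in (4). As $d^\Lambda\le K$, we have $\lceil K/d^\Lambda\rceil\le2K/d^\Lambda$, and so $N^*\le(2K\Lambda/d)\,\nu(P+2\Lambda)$.

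For (c), the case $B=1$ follows from Proposition 1, since $\Delta/\Lambda^\Gamma\le K/\Lambda^\Gamma\to0$ as $\Gamma\to\infty$. For aligned windows, consider the full grid cells on which all $\Gamma$ exponents are positive. There are at least $\nu(P-2\Lambda)$ of them, and no aligned window meets two. Once $\Lambda^\Gamma\ge K$, the bound (3) shows that a full-rank demand needs $K$ servers for each cell. ∎

## V. Numerical Evaluation

The savings appear for small $\Gamma$, well before the converses of Theorems 3 and 4 apply. The table evaluates the formulas above for $L=\Gamma$, to three significant digits. The third column is the lower bound of Proposition 1 for component-wise schemes and generic demands.

| $(K,\Delta,\Gamma,\Lambda,P)$ | Count (1) | Lower bound for $B=1$ | Block scheme | $\log_2B$ |
|---|---|---|---|---|
| $(16,4,2,2,100)$ | $4.00\cdot10^4$ | $2.24\cdot10^4$ | $2.04\cdot10^4$ | $16$ |
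| $(256,16,4,2,100)$ | $1.60\cdot10^9$ | $7.93\cdot10^8$ | $2.08\cdot10^8$ | $256$ |
| $(27000,30,6,3,300)$ | $2.70\cdot10^{16}$ | $2.55\cdot10^{16}$ | $2.81\cdot10^{15}$ | $3840$ |
| $(10^4,100,2,10,1000)$ | $1.00\cdot10^8$ | $5.02\cdot10^7$ | $2.00\cdot10^7$ | $1000$ |

The first three rows use Theorem 1 with $d=\Delta$. The last uses Theorem 2 with $r=2$ and $m=10$. Only the first row has a practical block length.

## VI. Discussion and Conclusions

The cancellation of $\Delta$ in (1) is not inherent in the computation and communication constraints. Staggered windows and block coding together give a multicast gain that can be arbitrarily large. In the limit of large $P$ and then large $\Gamma$, the gain of the best linear scheme is within an additive $1$ of $\Delta/\Lambda$ when $\Delta^\Lambda\mid K$. Under full connectivity and for fixed $\Lambda$, it grows as $K^{1/\Lambda}$.

These are results about fundamental limits. The block length in Theorem 1 is independent of $K$, $L$, and $P$, but it is doubly exponential in $\Gamma$. The matrices also increase the arithmetic of linear encoding and decoding, which the cost model of [1] does not count. Theorems 3 and 4 concern linear schemes and require very large $\Gamma$.

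Three questions remain open. The first is the leading constant when the number of users is the bottleneck: for $K=s^\Lambda$ and $\Delta=K$, our limiting bounds are $s/\Lambda$ and $s$. The second is the optimal gain for fixed $\Gamma$ as $K\to\infty$. The third is the shortest block length that achieves these gains, since Proposition 1 excludes only blocks below a polynomial size in $\Lambda^\Gamma$.

## Appendix: A Primer on Exterior Algebra

Let $\mathcal A$ be a finite ordered set. The exterior algebra on $\{\xi_v\}_{v\in\mathcal A}$ is the associative real algebra with relations $\xi_v\wedge\xi_v=0$ and $\xi_v\wedge\xi_w=-\xi_w\wedge\xi_v$. The increasing products $\xi_S$, $S\subseteq\mathcal A$, form a basis, so the dimension is $2^{|\mathcal A|}$. The degree of $\xi_S$ is $|S|$.

The contraction $\iota_v$ is the linear map given by

$$
\iota_v\xi_S=\begin{cases}(-1)^{|\{w\in S:\,w<v\}|}\,\xi_{S\setminus\{v\}},&v\in S,\\ 0,&v\notin S.\end{cases}
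$$

In words, it moves $\xi_v$ to the front and deletes it. For $\omega$ homogeneous of degree $a$ and any $\zeta$, it satisfies the standard Leibniz rule

$$
\iota_v(\omega\wedge\zeta)=(\iota_v\omega)\wedge\zeta+(-1)^a\,\omega\wedge\iota_v\zeta . \tag{9}
$$

## References

[1] A. Khalesi, A. Tanha, D. Malak, and P. Elia, "Multi-user non-linearly separable distributed computing," arXiv:2601.16171, 2026.

[2] A. Khalesi and P. Elia, "Tessellated distributed computing," *IEEE Trans. Inf. Theory*, vol. 71, no. 6, pp. 4754–4784, 2025.

[3] K. K. K. Namboodiri, E. Peter, D. Malak, and P. Elia, "Fundamental limits of multi-user distributed computing of linearly separable functions," arXiv:2601.10603, 2026.

[4] K. Wan, H. Sun, M. Ji, and G. Caire, "Distributed linearly separable computation," *IEEE Trans. Inf. Theory*, vol. 68, no. 2, pp. 1259–1278, 2022.

[5] M. Xu and G. Ge, "Linear network codes for vector-linear network function computation over three-layer networks," arXiv:2608.01566, 2026.

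[6] T. Etzion and A. Wachter-Zeh, "Vector network coding based on subspace codes outperforms scalar linear network coding," arXiv:1512.06352, 2015.

[7] H. Sun, "Capacity of generic symmetric distributed linear computation: The geometry of relations," arXiv:2611.09636, 2026.

[8] J. Backelin and J. Herzog, "On Ulrich-modules over hypersurface rings," in *Commutative Algebra*, MSRI Publ., vol. 15. Springer, 1989, pp. 63–68.

[9] J. Herzog, B. Ulrich, and J. Backelin, "Linear maximal Cohen–Macaulay modules over strict complete intersections," *J. Pure Appl. Algebra*, vol. 71, pp. 187–202, 1991.

[10] I. Duursma, X. Li, and H.-P. Wang, "Multilinear algebra for distributed storage," arXiv:2006.08911, 2020.

[11] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, no. 1, pp. 130–136, 1985.

[12] P. Erdős, "On extremal problems of graphs and generalized graphs," *Israel J. Math.*, vol. 2, pp. 183–190, 1964.
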